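# BOOTSTRAPPED TRANSDUCTIVE CONFORMAL PREDICTION HAS GAUSSIAN CONDITIONAL COVERAGE FOR ALL GROUP SIZES $n=o(m)$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A joint prediction set for $n$ test samples can be calibrated by bootstrapping groups from $m$ individual samples and merging the quantiles of $K$ folds. Anonymous (2026) proposed this procedure and proved a central limit theorem for its conditional coverage when $n=1$. We obtain a finite-sample Gaussian approximation for all $n\le m/2$, all numbers and sizes of folds, and all of their merging rules. It holds for additive group scores, such as the joint log-likelihood, uniformly over continuous score distributions and without moment assumptions. The central limit theorem follows whenever $n=o(m)$, and this range cannot be enlarged. For growing groups we also determine the worst-case Wasserstein error, including its leading constant. The main obstacle is that almost every bootstrap group contains repeated samples once $n\gg\sqrt m$. We overcome it by proving that duplicating one of $r$ arbitrary i.i.d. summands changes the law of their sum by only $O(1/r)$ in Kolmogorov distance.

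## 1 INTRODUCTION

Transductive conformal prediction returns a set of label vectors for a group of test inputs (Vovk, 2013). Its split version compares a joint log-likelihood with one threshold, calibrated on groups of the same size (Behboodi et al., 2025). Partitioning $m$ calibration samples yields only $\lfloor m/n\rfloor$ such groups. Anonymous (2026) therefore draw $K$ folds of $N_s$ groups with replacement and merge the fold quantiles.

Their main result, Proposition 4.3, concerns the $\tau$-quantile of the per-fold $p$-quantiles. It states that the conditional coverage is asymptotically normal with variance
$$p(1-p)\left(\frac1m+\frac{\tau(1-\tau)}{f(\tau)^2KN_s}\right),\qquad f(\tau):=\phi(\Phi^{-1}(\tau)).$$
Their Proposition 4.2 bounds the marginal coverage of one fold below by $pm/(m+1)$. Both are proved for $n=1$, where the threshold is an order statistic of independent scores. The method, however, is intended for large groups. These overlap with each other and contain repetitions that a test group never has.

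We analyze the procedure for general $n$.

- **Repetitions.** The bootstrap law of an additive group score has bias $O(n/m)$ for every score distribution (Theorem 3.2). Bounding the probability of a repetition gives only $O(n^2/m)$.
- **Conditional coverage.** Theorem 4.1 is a nondegenerate Gaussian approximation with absolute constants. It extends the above limit theorem to all $n=o(m)$, with no relation required between $m$, $K$ and $N_s$ (Corollary 4.2).
- **Optimality.** Theorem 4.3 identifies the leading term of the worst-case error. Proposition 4.4 shows that the limit theorem fails when $n$ is proportional to $m$.

**Notation.** We write $\lambda=n/m$, and $C$ for absolute constants that may change between occurrences. The variable $\zeta$ is standard normal, with density $\phi$ and CDF $\Phi$, and is independent of everything else. The Kolmogorov distance $\rho$ and the Wasserstein distance $W_1$ are the $L^\infty$ and $L^1$ distances between CDFs.

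**Preliminaries.** The individual scores $S_i=S(X_i,Y_i)$, $i\in[m+n]$, are i.i.d. Except in Theorem 3.2, we assume that their law is continuous, which independent jitter can ensure. The score of a group is the sum of its individual scores. The choice $S(x,y)=-\log p_\theta(y\mid x)$ gives the score used in both papers above.

Let $F$ be the CDF of $S_1+\dots+S_n$. A threshold $\hat t$ defines
$$\Gamma=\Big\{y\in\mathcal Y^n:\ \sum_{i=1}^nS(X_{m+i},y_i)\le\hat t\Big\}.$$
The coverage conditional on the calibration data and the folds is $U=F(\hat t)$. The marginal coverage is $\mathbb EU$.

## 2 RELATED WORKS

Conditional coverage of split conformal prediction has a Beta law (Vovk, 2012), which also describes calibration on disjoint groups. Lee et al. (2024) and Gazin et al. (2025) obtain valid batch prediction sets from ranks or permutations, using different inference rules. Calibration over all groups of distinct samples appears in Bates et al. (2021), through concentration bounds, and in Angelopoulos et al. (2022), with a marginal correction of order $n^2/m$. These works do not give the law of conditional coverage for bootstrapped groups.

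Resampling fewer observations than are available is classical (Politis & Romano, 1994; Bickel et al., 1997). For general statistics, sampling with and without replacement agree when $n^2/m\to0$. For sums, bootstrap consistency is known under moment or domain-of-attraction conditions (Bickel & Freedman, 1981; Arcones & Giné, 1989). Bahadur representations for U-quantiles of a fixed kernel have remainders of order roughly $m^{-3/4}$ (see Wendler, 2011). For fixed $n$, our distributional error is $O(1/m)$, and our bounds also allow $n$ and the score law to change with $m$.

The closest relative of Theorem 3.2 is Arak's $O(1/r)$ bound between consecutive convolution powers of a law with nonnegative characteristic function (see Arak & Zaitsev, 1988). For an arbitrary law with median zero, the corresponding bound is $O(r^{-1/2})$ (see Zaitsev, 2023), and we reuse its proof for eq. 4. We are not aware of an earlier $O(1/r)$ bound for duplication. Our proof combines the classical dyadic decomposition of a triangle (as in Kwapień & Pełczyński, 1970) with a fourth-moment variant of the level-one inequality (Talagrand, 1996). The normal approximation uses Hoeffding's decomposition (Hoeffding, 1948) and an inequality of Chen & Shao (2007).

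## 3 BOOTSTRAPPING AND MERGING FOR GROUPS OF ANY SIZE

Given the calibration scores, the group scores $t_k^{(i)}$, $k\in[K]$, $i\in[N_s]$, are i.i.d. with CDF
$$\widehat F(t)=m^{-n}\,\#\{\mathbf i\in[m]^n:S_{i_1}+\dots+S_{i_n}\le t\}.$$
Put $\widehat F^{-1}(b)=\inf\{t:\widehat F(t)\ge b\}$.

**Merging rules.** Anonymous (2026) show that p-value merging and voting each reduce to one threshold. We use the following form of that reduction. A *merging rule* is a map
$$\hat t=\mathcal M\big((t_k^{(i)})\big)=\max_{A\in\mathcal A}\ \min_{(k,i)\in A}t_k^{(i)},$$
where $\mathcal A$ is a nonempty family of nonempty subsets of $[K]\times[N_s]$.

An increasing p-value merger, or a vote, accepts a score $t$ exactly when $\{(k,i):t_k^{(i)}\ge t\}$ belongs to a fixed family closed under supersets. It is therefore a merging rule, unless it always accepts or always rejects.

**Proposition 3.1.** Let $B=\mathcal M((V_k^{(i)}))$, where the $V_k^{(i)}$ are i.i.d. uniform on $(0,1)$ and independent of the data. Then $U$ has the same law as $U_B$, where $U_b:=F(\widehat F^{-1}(b))$.

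Indeed, we may generate $t_k^{(i)}=\widehat F^{-1}(V_k^{(i)})$, and maxima and minima commute with nondecreasing maps. We call $B$ the *merged level*. Its law depends only on the rule. It is the conditional coverage that the rule would have if every group consisted of fresh samples.

**The effect of repetitions.** For $n>1$, the estimator $\widehat F$ is in general biased. Additivity keeps this bias small even when repetitions are numerous.

**Theorem 3.2.** Let $S_1,S_2,\dots$ be i.i.d. with any law on $\mathbb R$. For all $r\ge2$,
$$\rho\big(2S_1+S_3+\dots+S_r,\ S_1+S_2+\dots+S_r\big)\le C/r.$$
Moreover, for all $m$ and $n$,
$$\boxed{\sup_t\big|\mathbb E\widehat F(t)-F(t)\big|\le C\,n/m.}$$

Appendix A contains the proof. Some structure on the group score is necessary. For the score $\min_{i\ne j}|S_i-S_j|$ and $n^2/m\to\infty$, a bootstrap group has score zero with probability tending to one. Any fixed bootstrap quantile then eventually has coverage zero.

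## 4 GROUP SIZE'S IMPACT ON COVERAGE

From now on $\lambda\le1/2$. For $u\in[0,1]$ define
$$g_u(z)=\mathbb P\big(F(z+S_2+\dots+S_n)\le u\big)-u,\qquad \sigma^2(u)=n\operatorname{Var}g_u(S_1).$$
Let $L=\min\{n,y\}$, where $y>e$ solves $(y/e)^y=\sqrt{m/n}$. As $m/n\to\infty$,
$$L\sim\min\left\{n,\ \frac{\log(m/n)}{2\log\log(m/n)}\right\}.$$

**Conditional coverage in finite samples.** Our main result separates the randomness of the folds from that of the calibration set.

**Theorem 4.1.** For every continuous score law, all $K,N_s\ge1$ and every merging rule,
$$\boxed{W_1\Big(U,\ B+\sqrt{n/m}\;\sigma(B)\,\zeta\Big)\le(2L+C)\,\frac nm,}\tag{1}$$
and $|\mathbb EU-\mathbb EB|\le(L+C)\,n/m$. For every $u\in(0,1)$,
$$\frac{\min(u,1-u)^2}{256}\le\sigma(u)\le\sqrt{u(1-u)}.\tag{2}$$

The proof occupies Appendices B and C. Marginal coverage is thus governed by $\mathbb EB$, which can be computed without data. In particular, the merging factors $2$, $e\ln K$ and $1/(1-\tau)$ can be replaced by a choice of $\mathbb EB$ that exceeds $1-\alpha$ by $(L+C)n/m$.

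**Asymptotics for $K$ folds.** Fix $p,\tau\in(0,1)$. Take the $j$-th smallest score in each fold, with $j=\lceil(N_s+1)p\rceil$, and then the $\lceil\tau K\rceil$-th smallest of these thresholds. Let $b_\tau$ be the $\tau$-quantile of $\mathrm{Beta}(j,N_s+1-j)$.

**Corollary 4.2.** Let $n/m\to0$ and $K,N_s\to\infty$. The continuous score law may change along the sequence. Then
$$\boxed{\left(\frac{n\,\sigma^2(p)}{m}+\frac{p(1-p)\,\tau(1-\tau)}{f(\tau)^2KN_s}\right)^{-1/2}(U-b_\tau)\xrightarrow{d}\mathcal N(0,1).}$$

See Appendix C.4 for the proof. For $n=1$ we have $\sigma^2(p)=p(1-p)$. This recovers Proposition 4.3 of Anonymous (2026), with the exact Beta quantile of their Remark G.2 as the center.

Disjoint groups give asymptotic variance $p(1-p)n/m$. By eq. 2, bootstrapping with sufficiently many groups is asymptotically no worse. Its gain, however, is bounded by a function of $p$ alone. For every score law, the effective calibration size is of order $m/n$.

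**The worst-case error.** The factor $L$ cannot be removed. In the following theorem, suprema and infima range over continuous score laws.

**Theorem 4.3.** Let $n\to\infty$ and $n/m\to0$. Suppose that $B-b_m=O_{\mathbb P}(\sqrt{n/m})$ for numbers $b_m\to p\in(0,1)$. Then
$$\sup W_1\Big(U,\ B+\sqrt{n/m}\;\sigma(B)\zeta\Big)=\big(\max(p,1-p)+o(1)\big)\frac{nL}m,$$
$$\inf\mathbb EU=\mathbb EB-(p+o(1))\frac{nL}m,\qquad \sup\mathbb EU=\mathbb EB+(1-p+o(1))\frac{nL}m.$$

Appendix D contains the proof. The rule of Corollary 4.2 satisfies the hypothesis whenever $m/n=O(KN_s)$. For growing groups, the counterpart of the adjustment $(1-\alpha)(1+1/m)$ of Anonymous (2026) is therefore $\mathbb EB=(1-\alpha)\big(1+(1+o(1))\,nL/m\big)$.

**Groups comparable to the calibration set.** For a fixed score law with finite variance, both the limiting variance and the behavior beyond $n=o(m)$ are explicit.

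**Proposition 4.4.** Fix a continuous score law with finite variance and $p\in(0,1)$. As $n\to\infty$, we have $\sigma(p)\to f(p)$. If also $n/m\to\kappa\in(0,\infty)$ and $B\to p$ in probability, then
$$U\xrightarrow{d}\Phi\big(\Phi^{-1}(p)+\sqrt\kappa\,\zeta\big).$$

This proposition does not need $\lambda\le1/2$, and is proved in Appendix E. At $p=0.9$, the first part gives a variance reduction over disjoint groups by a factor $p(1-p)/f(p)^2\approx2.9$. By the second part, conditional coverage does not even concentrate when $n$ is proportional to $m$.

**Limitations.** We have not made $C$ explicit, and Theorem 4.3 is an asymptotic worst-case statement. We do not analyze prediction-set size.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. The appendices contain the proofs and state the external inequalities where they are used.

## A REPEATED SUMMANDS: PROOF OF THEOREM 3.2

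Let $Z$ be a real random variable, and let $T_r$ be a sum of $r$ independent copies of it, independent of $Z$. We first prove that, for $r\ge0$ and $j\ge1$,
$$\rho(2Z+T_r,\,T_{r+2})\le C/(r+1),\tag{3}$$
$$\rho(jZ+T_r,\,T_{r+j})\le Cj/\sqrt{r+1}.\tag{4}$$
The distance $\rho$ is lower semicontinuous under weak convergence. By adding a vanishing Gaussian perturbation, we may therefore assume that $Z$ has a positive density. Both statements are invariant under translation of $Z$, so we take its median to be zero. Recall also that adding the same independent summand to both arguments cannot increase $\rho$.

### A.1 A first-order bound

Let $Q(Z,h)=\sup_z\mathbb P(z\le Z\le z+h)$. The Kolmogorov–Rogozin inequality (Arak & Zaitsev, 1988, Chapter II) states that
$$Q(T_r,h)\le C\,[r(1-Q(Z,h))]^{-1/2}.$$
Put $\pi(x)=\min\{\mathbb P(Z\le x),\mathbb P(Z\ge x)\}$, so that $\pi(Z)$ is uniform on $(0,1/2)$. For $x>0$, an interval of length $x$ misses either $(-\infty,0)$ or $(x,\infty)$. The case $x<0$ is symmetric. Hence $1-Q(Z,|x|)\ge\pi(x)$, and
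$$\rho(x+T_r,T_r)\le Q(T_r,|x|)\le\frac C{\sqrt{1+r\pi(x)}},\qquad \mathbb E\,Q(T_r,|Z|)\le\frac C{\sqrt{r+1}}.\tag{5}$$
By the triangle inequality, both $jZ+T_r$ and $T_{r+j}$ are within $j\,\mathbb EQ(T_r,|Z|)$ of $T_r$. This proves eq. 4.

### A.2 The second-order bound

It suffices to prove eq. 3 for $r=2N-2$ with $N\ge2$. Let $\mu$ be the law of $T_N$, let $\mu_x$ be the law of $x+T_{N-1}$, and put $\nu_x=\mu_x-\mu$. Fix $t$ and let $H=\{(z,z'):z+z'\le t\}$. Since $\mathbb E\nu_Z=0$,
$$D:=\mathbb P(2Z+T_{2N-2}\le t)-\mathbb P(T_{2N}\le t)=\mathbb E\,(\nu_Z\otimes\nu_Z)(H).$$
Put $\omega(x)=1+N\pi(x)\le N$. By eq. 5, every interval $I$ satisfies
$$|\nu_x(I)|\le C\,\omega(x)^{-1/2}.\tag{6}$$

**Decomposing the half-plane.** The map $z\mapsto\frac12\big(\mu(-\infty,z]+\mu[t-z,\infty)\big)$ is an increasing bijection onto $(0,1)$. Pulling back the dyadic intervals gives nested partitions $\mathcal D_k$ of $\mathbb R$ into $2^k$ intervals, with
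$$\mu(I)+\mu(t-I)=2^{1-k}\qquad(I\in\mathcal D_k).$$
Define $e_k(x)=\sum_{I\in\mathcal D_k}\big[\nu_x(I)^2+\nu_x(t-I)^2\big]$.

Fix $J\ge1$, and classify the points of $H$ by the first level that separates $z$ from $t-z'$. This writes $H$ as a disjoint union of:

- the rectangles $I\times(t-I')$, where $I$ and $I'$ are left and right siblings in $\mathcal D_k$ and $k\le J$;
- a subset of $\bigcup_{I\in\mathcal D_J}I\times(t-I)$.

The rectangles of level $k$ contribute at most $e_k(x)/2$ in absolute value. For the last part, the variation measure satisfies $|\nu_x|(I)\le|\nu_x(I)|+2\mu(I)$. That part therefore contributes at most
$$e_J(x)+4\sum_{I\in\mathcal D_J}[\mu(I)^2+\mu(t-I)^2]\le e_J(x)+16\cdot2^{-J}.$$
Choose $J=J(x)=\lceil2\log_2\omega(x)\rceil$ and put $E_k=\{x:J(x)\ge k\}$. Then
$$N|D|\le2\sum_{k\ge1}N\,\mathbb E\big[e_k(Z)\mathbf 1_{E_k}(Z)\big]+16N\,\mathbb E\,\omega(Z)^{-2}.\tag{7}$$
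Here $N\mathbb E\,\omega(Z)^{-2}\le2\int_1^\infty w^{-2}dw=2$.

**A level-one inequality.** On $E_k$, eq. 6 gives $|\nu_x(I)|\le q:=C2^{-k/4}$. Fix an interval $I$ and set
$$\psi(x)=\nu_x(I)\mathbf 1_{E_k}(x),\qquad w=N\,\mathbb E\psi(Z)^2,\qquad \Lambda=\sum_{i=1}^N\big(\psi(Z_i)-\mathbb E\psi(Z)\big),$$
where $T_N=Z_1+\dots+Z_N$. Conditioning on each $Z_i$ in turn gives $\mathbb E[\mathbf 1\{T_N\in I\}\Lambda]=w$. Independence gives $\mathbb E\Lambda^4\le3w^2+4q^2w$. By Hölder's inequality, $w^4\le\mu(I)^3(3w^2+4q^2w)$, and hence
$$w\le3\mu(I)\big(\mu(I)^{1/2}+q^{2/3}\big).$$
Sum this over the intervals $I$ and $t-I$ with $I\in\mathcal D_k$. The $k$-th term of the series in eq. 7 is then at most $C(2^{-k/2}+2^{-k/6})$. Thus $N|D|\le C$, which proves eq. 3.

### A.3 Bootstrap groups

Consider a weighted sum of i.i.d. scores in which $k_j$ of the weights equal $j$. Its Kolmogorov distance from an unweighted sum of $\sum_jjk_j$ scores is at most
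$$C\left(\frac{k_2}{k_1+1}+\sum_{j\ge3}j\sqrt{\frac{k_j}{k_1+1}}\right).\tag{8}$$
To see this, treat each $j\ge2$ with $k_j>0$ in turn. The terms of weight $j$ add up to $jZ$, where $Z$ is a sum of $k_j$ scores. The terms of weight one supply $r=\lfloor k_1/k_j\rfloor$ independent copies of $Z$, and $r+1\ge(k_1+1)/k_j$. Use eq. 3 or eq. 4 to replace $jZ$ by $j$ independent copies of $Z$.

Now let $k_j$ count the indices occurring exactly $j$ times in a uniform $\mathbf i\in[m]^n$. We may assume $\lambda\le1/2$. Put
$$d(\mathbf i)=\frac{k_2}n+\sum_{j\ge3}j\sqrt{\frac{k_j}n}.$$
We have $\mathbb Ek_j\le m\binom njm^{-j}\le n\lambda^{j-1}/j!$. Jensen's inequality and a union bound give, respectively,
$$\mathbb E\,d(\mathbf i)\le C\lambda,\qquad \mathbb E(n-k_1)\le n\lambda.\tag{9}$$
If $k_1\ge n/2$, the bound in eq. 8 is at most $Cd(\mathbf i)$. If $k_1<n/2$, then $d(\mathbf i)\ge(n-k_1)/(2n)\ge1/4$. In both cases the law of the group score given $\mathbf i$ is within $Cd(\mathbf i)$ of $F$. Averaging over $\mathbf i$ completes the proof. □

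## B NORMAL APPROXIMATION WITH A VARYING SCALE

### B.1 Linearization

Let $\mathbb E_j$ denote integration over $S_j$ alone, and let $\|\cdot\|$ be the $L^2$ norm.

**Lemma B.1.** Fix $t$ and let $g(z)=\mathbb P(z+S_2+\dots+S_n\le t)-F(t)$. Then
$$\widehat F(t)=F(t)+\lambda\sum_{j=1}^mg(S_j)+R,\qquad \|R\|^2+\sum_{j=1}^m\|R-\mathbb E_jR\|^2\le C\lambda^2.$$

*Proof.* Write $h=\sum_{A\subseteq[m]}h_A$ for the orthogonal Hoeffding decomposition of a function of $S_1,\dots,S_m$. We must bound $\sum_A(1+|A|)\|R_A\|^2$. Let $h^{\mathbf i}=\mathbf 1\{S_{i_1}+\dots+S_{i_n}\le t\}$, so that $\widehat F(t)=\mathbb E_{\mathbf i}h^{\mathbf i}$.

*Order zero.* Theorem 3.2 gives $|R_\emptyset|\le C\lambda$.

*Orders two and higher.* The component $h^{\mathbf i}_A$ vanishes unless every element of $A$ occurs in $\mathbf i$. That event has probability at most $\lambda^{|A|}$. By Cauchy–Schwarz, $\|R_A\|^2\le\lambda^{|A|}\mathbb E_{\mathbf i}\|h_A^{\mathbf i}\|^2$ for $|A|\ge2$. Since $\sum_A\|h_A^{\mathbf i}\|^2\le1$ and $\lambda\le1/2$, these orders contribute at most $3\lambda^2$.

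*Order one.* View $h^{\mathbf i}_{\{j\}}$ as a function $h^{\mathbf i}_j$ of one score. By symmetry, $G=\mathbb E_{\mathbf i}h_j^{\mathbf i}$ does not depend on $j$. Call an index single if it occurs once in $\mathbf i$, and repeated if it occurs more often. Then
$$mG-ng=\mathbb E_{\mathbf i}\Big[\sum_{j\text{ single}}(h_j^{\mathbf i}-g)+\sum_{j\text{ repeated}}h_j^{\mathbf i}-(n-k_1)g\Big].$$
Orthogonality gives $\sum_j\|h_j^{\mathbf i}\|^2\le1$ and $n\|g\|^2\le1$. Each of the last two terms therefore has norm at most $\sqrt{n-k_1}$.

We claim that the first term has norm at most $Cd(\mathbf i)\sqrt n$. Its norm is always at most $2\sqrt n$, which settles the case $k_1<n/2$.

Otherwise, fix a single index $j$ and a set of $r=\lceil k_1/2\rceil\ge n/4$ single indices containing it. Let $T$ be the sum of their scores. Let $\delta$ be the CDF of the remaining weighted sum minus the CDF of a sum of $n-r$ independent scores. Since $k_1-r+1\ge n/4$, eq. 8 gives $\sup|\delta|\le Cd(\mathbf i)$. The function $h_j^{\mathbf i}-g$ is the first-order component of $\delta(t-T)$ in each of its $r$ arguments. Hence $r\|h_j^{\mathbf i}-g\|^2\le Cd(\mathbf i)^2$, and summing over $j$ proves the claim.

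By eq. 9, $\|mG-ng\|\le C\lambda\sqrt n+2\sqrt{n\lambda}\le C\sqrt{n\lambda}$. Consequently
$$\sum_j\|R_{\{j\}}\|^2=\frac{\|mG-ng\|^2}m\le C\lambda^2.\qquad\square$$

### B.2 Inverting the CDF

Set $g_u=0$ and $\sigma(u)=0$ for $u\notin[0,1]$. The variable $V=F(S_1+\dots+S_n)$ is uniform. The sum $\Lambda_u=\sum_{i\le n}g_u(S_i)$ is the orthogonal projection of $\mathbf 1\{V\le u\}$ onto centered additive functions, and $\|\Lambda_u\|=\sigma(u)$. This gives the upper bound in eq. 2. For $u<u'$ it also gives
$$|\sigma(u')-\sigma(u)|\le\sqrt{u'-u},\qquad \sigma^2(u')-\sigma^2(u)=\mathbb E\big[\mathbf 1\{u<V\le u'\}(\Lambda_u+\Lambda_{u'})\big].\tag{10}$$
Define
$$s(u)=\sqrt\lambda\,\sigma(u),\qquad H_b(x)=\Phi\big(x/s(b+x)\big),$$
with the convention $\Phi(x/0)=\mathbf 1\{x\ge0\}$.

**Lemma B.2.** For every $b\in(0,1)$,
$$\int_{\mathbb R}\big|\mathbb P(U_b-b\le x)-H_b(x)\big|\,dx\le C\lambda.$$

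*Proof.* We use Theorem 2.2, eq. (2.9), of Chen & Shao (2007). Let $\xi_j$ be centered functions of independent variables $S_j$, with $\sum_j\mathbb E\xi_j^2=1$. Let $\Delta$ be a function of all the variables, and $\Delta_j$ a function of all except $S_j$. Then
$$\Big|\mathbb P\Big(\sum_j\xi_j+\Delta\le z\Big)-\Phi(z)\Big|\le\mathbb P\Big(|\Delta|>\frac{1+|z|}3\Big)+C\,\frac{\|\Delta\|+\sum_j\|\xi_j\|\|\Delta-\Delta_j\|+\sum_j\mathbb E|\xi_j|^3}{(1+|z|)^3}.$$

Put $u=b+x$. The integrand vanishes for $u\notin[0,1]$. For $u\in(0,1)$, let $q_u=\max\{t:F(t)\le u\}$. Then $F(q_u)=u$, and $U_b\le u$ holds exactly when $\widehat F(q_u)\ge b$. By Lemma B.1, this is the event
$$-\lambda\sum_jg_u(S_j)-R\le x.$$
With $w(u)=s(u)+\lambda$, we claim that
$$|\mathbb P(U_b\le u)-H_b(x)|\le\frac{C\lambda\,w(u)}{(w(u)+|x|)^2}.\tag{11}$$

If $s=s(u)\ge\lambda$, apply the cited inequality with $\xi_j=-\lambda g_u(S_j)/s$, $\Delta=-R/s$, $\Delta_j=\mathbb E_j\Delta$ and $z=x/s$. We have $|\xi_j|\le\lambda/s\le1$. Lemma B.1, Cauchy–Schwarz and Chebyshev's inequality bound the error by $C(\lambda/s)(1+|z|)^{-2}$, which gives eq. 11.

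If $s<\lambda$, Chebyshev's inequality shows that both terms on the left of eq. 11 are within $\min(1,C\lambda^2/x^2)$ of $\mathbf 1\{x\ge0\}$. This again gives eq. 11.

Finally, eq. 10 implies $|w(u)-w(b)|\le\sqrt{w(b)|x|}$, and so $w(u)+|x|\ge(w(b)+|x|)/2$. The substitution $|x|=w(b)r$ bounds the integral by $C\lambda\int_0^\infty(1+\sqrt r)(1+r)^{-2}dr\le C\lambda$. □

## C CONDITIONAL COVERAGE: PROOFS AND DETAILS

### C.1 A comparison family

For $a\in\mathbb R$ and $s\ge0$, let
$$X_{a,s}=a\zeta^2+\zeta\sqrt{a^2\zeta^2+s^2}.$$
This is a nondecreasing function of $\zeta$, vanishes at $\zeta=0$, and satisfies $X_{a,s}^2=\zeta^2(s^2+2aX_{a,s})$. Its CDF at $x\ne0$ is therefore
$$\Psi_{a,s}(x)=\Phi\Big(x\big/\sqrt{(s^2+2ax)_+}\Big).$$
The function $\Psi_{a,s}(x)$ is nonincreasing in $a$. Moreover, $\mathbb EX_{a,s}=a$ and $|X_{a,s}-X_{a,s'}|\le|\zeta||s-s'|$. It follows that
$$\int|\Psi_{a,s}-\Psi_{0,s}|=|a|,\qquad\int|\Psi_{a,s}-\Psi_{a,s'}|\le|s-s'|.\tag{12}$$

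For $c\in(0,1]$, let $y_c>e/c^2$ solve $(c^2y_c/e)^{y_c}=\lambda^{-1/2}$. Put
$$L_c=\min(n,y_c),\qquad a_c=\frac{c\lambda L_c}{1-\sqrt\lambda}.$$
Then $L_1=L$. For fixed $c$, we have $a_c\sim c\lambda L$ as $\lambda\to0$.

**Lemma C.1.** Let $b\in(0,1)$ and $\eta\in(0,1]$. If $\min(1,b+\eta)\le c\le1$ and $\min(1,1-b+\eta)\le c'\le1$, then
$$\int\big(H_b-\Psi_{-a_c,s(b)}\big)_+\le\frac{C\lambda}\eta,\qquad\int\big(\Psi_{a_{c'},s(b)}-H_b\big)_+\le\frac{C\lambda}\eta.$$

*Proof.* Negating the scores replaces $s(u)$ by $s(1-u)$ and exchanges the two statements. We prove the first.

Call $u$ admissible if $u\le c$ or $c=1$. For such $u$ we have $-g_u\le c$, and we claim that
$$\mathbb E(-\Lambda_u-cL_c)_+\le\sqrt\lambda\,\sigma^2(u).\tag{13}$$
The left side vanishes if $L_c=n$ or $\sigma(u)=0$. Otherwise put $v=\sigma^2(u)/c^2$ and $\theta=\log(y_c/v)\ge1$. A sum of independent centered variables bounded above by one, with total variance $v$, has exponential moment at most $\exp(v(e^\theta-1-\theta))$ at $\theta$ (Bennett, 1962). Since $z_+\le e^{\theta z}$,
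$$\mathbb E(-\Lambda_u/c-y_c)_+\le(ev/y_c)^{y_c}=\sqrt\lambda\,\sigma(u)^{2y_c}\le\sqrt\lambda\,\sigma^2(u).$$
This proves eq. 13.

For admissible $u<u'$, eqs. 10 and 13 give
$$(1+\sqrt\lambda)\,\sigma^2(u')\ge(1-\sqrt\lambda)\,\sigma^2(u)-2cL_c(u'-u).$$
Put $\vartheta=(1-\sqrt\lambda)/(1+\sqrt\lambda)$. Whenever $b+x$ is admissible, we obtain
$$s^2(b+x)\ge\vartheta s^2(b)-2a_cx\quad(x>0),\qquad s^2(b+x)\le\vartheta^{-1}s^2(b)-2a_cx\quad(x<0).$$
Thus $H_b(x)\le\Psi_{-a_c,s'}(x)$, with $s'=\vartheta^{1/2}s(b)$ for $x>0$ and $s'=\vartheta^{-1/2}s(b)$ for $x<0$. In both cases $|s'-s(b)|\le C\lambda$. By eq. 12, these $x$ contribute at most $C\lambda$ to the integral.

Every remaining $x$ exceeds $\eta$. There the integrand is at most $1-\Psi_{0,s(b)}(x)\le\lambda/x^2$, which contributes at most $\lambda/\eta$. □

### C.2 Proof of Theorem 4.1: the approximation

Take $c=c'=\eta=1$ in Lemma C.1. Together with Lemma B.2 and eq. 12, it gives
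$$W_1\big(U_b,\,b+s(b)\zeta\big)\le2a_1+C\lambda.$$
The mean of a variable with CDF $G$ is $\int(\mathbf 1\{x\ge0\}-G(x))\,dx$. The same two lemmas therefore give, for any parameters allowed in Lemma C.1,
$$-a_c-C\lambda/\eta\le\mathbb EU_b-b\le a_{c'}+C\lambda/\eta.\tag{14}$$
Since $\sqrt\lambda L\le C$, we have $a_1\le(L+C)\lambda$. Average over the independent level $B$, using Proposition 3.1 and the convexity of $W_1$ under mixtures. This proves eq. 1 and the marginal bound.

### C.3 Proof of Theorem 4.1: nondegeneracy

It remains to prove the lower bound in eq. 2. Put $r=\min(u,1-u)$ and $\varepsilon=r^2/256$. Let $\psi$ clip a score at its $\varepsilon/n$ and $1-\varepsilon/n$ quantiles. Set
$$\bar\psi=\psi-\mathbb E\psi(S_1),\qquad A=\sum_{i\le n}\bar\psi(S_i),\qquad v=\|A\|>0.$$
Each extreme value of $\psi(S_1)$ has probability $\varepsilon/n$, so $\max\bar\psi^2\le v^2/\varepsilon$. Hence $\mathbb EA^4\le(3+1/\varepsilon)v^4\le4v^4/\varepsilon$. Hölder's inequality gives $\mathbb E|A|\ge v^3/(\mathbb EA^4)^{1/2}\ge v\sqrt\varepsilon/2$.

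Let $h=\mathbf 1\{\sum_iS_i>q_u\}$ and $h'=\mathbf 1\{\sum_i\psi(S_i)>q_u\}$, and write $h'=\mathbf 1\{A>q'\}$. We have $|\mathbb Eh-\mathbb Eh'|\le2\varepsilon\le r/2$. Since $A$ is centered, $\mathbb E|A-q'|\ge\max(|q'|,\mathbb E|A|-|q'|)\ge\mathbb E|A|/2$. Therefore
$$\mathbb E[h'A]=\mathbb E\big[(h'-\mathbb Eh')(A-q')\big]\ge\frac r2\,\mathbb E|A-q'|\ge\frac{rv\sqrt\varepsilon}8=2\varepsilon v.$$

To pass from $h'$ to $h$, put $c_i=\mathbb E_i[h\bar\psi(S_i)]$ and $c_i'=\mathbb E_i[h'\bar\psi(S_i)]$. Both are nonnegative, being covariances of nondecreasing functions of $S_i$. Let $O_j$ be the event that $S_j$ is clipped. If no $O_j$ with $j\ne i$ occurs, then, as a function of $S_i$, $h'$ either equals $h$ or is constant. In either case $c_i\ge c_i'$. So we always have $c_i\ge c_i'(1-\sum_{j\ne i}\mathbf 1_{O_j})$, and
$$\mathbb E[hA]\ge\mathbb E[h'A]-\sum_j\mathbb E\big[\mathbf 1_{O_j}h'\,(A-\bar\psi(S_j))\big]\ge2\varepsilon v-2\varepsilon\cdot\frac v2=\varepsilon v.$$
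The second inequality uses Cauchy–Schwarz conditionally on $S_j$. On the other hand, $\mathbb E[hA]=-\mathbb E[\Lambda_uA]\le\sigma(u)v$. Hence $\sigma(u)\ge\varepsilon$. □

### C.4 Proof of Corollary 4.2

We can write $B=Q(V^*)$, where $Q$ is the quantile function of $\mathrm{Beta}(j,N_s+1-j)$ and $V^*$ is the $\lceil\tau K\rceil$-th of $K$ uniform order statistics. Then $\sqrt K(V^*-\tau)\xrightarrow d\mathcal N(0,\tau(1-\tau))$.

By Stirling's formula, the standardized Beta density converges locally uniformly to $\phi$. Hence $\sqrt{N_s/(p(1-p))}\,Q'\to1/f$ uniformly near $\tau$. The mean value theorem gives
$$\sqrt{KN_s}\,(B-b_\tau)\xrightarrow d\mathcal N\big(0,\ p(1-p)\tau(1-\tau)/f(\tau)^2\big).$$
Also $B\to p$ in probability, so $\sigma(B)/\sigma(p)\to1$ in probability by eqs. 2 and 10. Since $\zeta$ is independent of $B$, the claimed limit holds with $B+s(B)\zeta$ in place of $U$. After normalization, the error in eq. 1 is at most $C\sqrt\lambda L/\sigma(p)\to0$. □

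## D THE WORST CASE: PROOF OF THEOREM 4.3

Here $L\to\infty$, so terms of order $\lambda$ are negligible. The bounds of Appendix C.2 are uniform in $b$. Any event for $B$ whose probability tends to zero therefore contributes $o(\lambda L)$.

### D.1 Upper bounds

Fix a small $\eta>0$ and restrict to $|b-p|\le\eta$. Take $c=p+2\eta$ and $c'=1-p+2\eta$. Averaging eq. 14 and then letting $\eta\downarrow0$ bounds both marginal errors as claimed.

For $W_1$, put $a=\max(a_c,a_{c'})$ and $s=s(b)$. Lemmas B.2 and C.1 give
$$W_1(U_b,b+s\zeta)\le\int\max\big(\Psi_{-a,s}-\Psi_{0,s},\ \Psi_{0,s}-\Psi_{a,s}\big)+\frac{C\lambda}\eta.$$
By eq. 2, $\varepsilon:=a/s\to0$, uniformly in $b$ and in the score law. The functions $(\Psi_{-\varepsilon,1}-\Phi)/\varepsilon$ and $(\Phi-\Psi_{\varepsilon,1})/\varepsilon$ are probability densities by eq. 12. Both converge pointwise to the density $x^2\phi(x)$, and hence in $L^1$ by Scheffé's lemma. After rescaling $x$ by $s$, the last integral is thus $(1+o(1))a$. Average over $B$ and let $\eta\downarrow0$.

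### D.2 Lower bounds

Fix $0<\theta<2\gamma<1$. Put $\delta=\lambda^\gamma$ and $k=\lfloor\theta L\rfloor$. Then
$$k\to\infty,\qquad k\le n-1,\qquad k\log k\le(\theta/2+o(1))\log(1/\lambda),$$
and $\mathbb P(|B-b_m|>\delta)\to0$.

**The score law.** Let $S=D+\xi$, where
$$\mathbb P(D=1)=\frac\beta n,\qquad \mathbb P\big(D=-(k-\tfrac12)\big)=\frac1{kn},$$
and $D=0$ otherwise. Given $D$, the jitter $\xi$ is uniform on $[0,1/(4n)]$ if $D<0$, and on $[0,1/(4n^2)]$ otherwise. The total jitter in a group is at most $1/4$. A translation, which leaves $U$ unchanged, makes $S$ positive, so the example can be realized as a negative log-probability.

Let $E=\{\sum_{i\le n}D_i=1/2\}$. This event requires a negative $D_i$, and the probability that one exists is at most $1/k$. Hence
$$\mathbb P\Big(\sum_iD_i\le0\Big)+\tfrac12\mathbb P(E)=(1-\beta/n)^n+O(1/k).$$
The left side is continuous in $\beta$. We can therefore choose $\beta\to\log(1/p)$ so that it equals $b_m$.

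Groups with $k$ positive values and one negative value belong to $E$. Using $\binom{n-1}k\ge((n-1)/k)^k$, we get
$$\mathbb P(E)\ge\frac1k\binom{n-1}k\Big(\frac\beta n\Big)^k\Big(1-\frac{\beta+1}n\Big)^n\ge e^{-(1+o(1))k\log k}\ge5\delta$$
eventually. For $u$ in the window $\mathcal W=[b_m-2\delta,b_m+2\delta]$, we thus have $q_u\in[1/2,3/4]$. Also, $V\in\mathcal W$ implies $E$.

**The slope of the variance.** Let $u\in\mathcal W$. We bound $g_u(z)$ for each type of score $z$.

- If $D=1$, the group sum exceeds $q_u$ unless some other $D_i$ is negative. Hence $g_u(z)\le1/k-u$.
- If $D<0$, then $g_u(z)\le1$.
- If $D=0$, the oscillation of $g_u$ over such scores is at most the probability that $S_2+\dots+S_n$ lies in $[q_u-1/(4n^2),q_u]$. This requires a negative $D_i$, and the sum then has density at most $4n$ given $D_2,\dots,D_n$. So the oscillation is at most $1/n$. Since $\mathbb Eg_u(S)=0$ and $\mathbb P(D\ne0)\le(\beta+1)/n\le1/2$, we get $g_u(z)\le(2\beta+3)/n$.

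On $E$, the numbers $N_+$ and $N_-$ of positive and negative $D_i$ satisfy $N_+=(k-\frac12)N_-+\frac12$ and $N_-\ge1$. Hence $N_+\ge k$ and $N_-\le2N_+/k$. Uniformly for $u\in\mathcal W$, on $E$,
$$\Lambda_u\le-(u-3/k)N_++2\beta+3\le-(p-o(1))k.$$
By eq. 10, there is $a=(p-o(1))k\lambda$ such that
$$s^2(u')-s^2(u)\le-2a(u'-u)\qquad\text{for all }u<u'\text{ in }\mathcal W.$$

**Conclusion.** For $|b-b_m|\le\delta$ and $0<|x|\le\delta$, the last inequality gives $H_b(x)\ge\Psi_{-a,s(b)}(x)$.

For $x>\delta$ we have $1-H_b(x)\le\mathbb P(\sqrt\lambda\zeta>x)$. For $x<-\delta$ we bound $\Psi_{-a,s(b)}(x)$ using $|X_{-a,s(b)}|\le C\sqrt\lambda(1+\zeta^2)$. Both tails have integral $o(\lambda)$, because $\delta/\sqrt\lambda$ grows like a power of $1/\lambda$. Thus $\int(\Psi_{-a,s(b)}-H_b)_+=o(\lambda)$, and Lemma B.2 yields $\mathbb EU_b-b\le-a+C\lambda$. Averaging over $B$ gives
$$\mathbb EU-\mathbb EB\le-(\theta p-o(1))\lambda L.$$

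Now run the construction at $1-b_m$ and negate the scores. This reflects $s$ about $1/2$, and the same argument gives $\mathbb EU-\mathbb EB\ge(\theta(1-p)-o(1))\lambda L$.

Let $\theta\uparrow1$ to obtain both marginal statements. The distance in eq. 1 is at least $|\mathbb EU-\mathbb EB|$, so the Wasserstein lower bound follows too. □

## E FINITE VARIANCE: PROOF OF PROPOSITION 4.4

Standardize the scores to mean zero and variance one. Put $A_n=n^{-1/2}\sum_{i\le n}S_i$ and $z_p=\Phi^{-1}(p)$. Let $\Pi_n$ be the projection onto centered additive functions, and let $\chi$ be the characteristic function of $S_1$. Then
$$\Pi_ne^{\mathrm i\theta A_n}=\chi(\theta/\sqrt n)^{n-1}\sum_{j\le n}\big(e^{\mathrm i\theta S_j/\sqrt n}-\chi(\theta/\sqrt n)\big).$$
By dominated convergence, $\sqrt n(e^{\mathrm i\theta S_1/\sqrt n}-1)\to\mathrm i\theta S_1$ in $L^2$. The projection therefore differs from $\mathrm i\theta e^{-\theta^2/2}A_n$ by $o(1)$ in $L^2$. By linearity, every trigonometric polynomial $h$ satisfies
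$$\big\|\Pi_nh(A_n)-\mathbb E[\zeta h(\zeta)]\,A_n\big\|\to0.$$
Such polynomials, with real frequencies, are dense in Gaussian $L^2$. The central limit theorem gives $\|\mathbf 1\{V\le p\}-h(A_n)\|\to\|\mathbf 1\{\zeta\le z_p\}-h(\zeta)\|$. Since $\Pi_n$ is a contraction,
$$\sigma(p)\to\big|\mathbb E[\zeta\mathbf 1\{\zeta\le z_p\}]\big|=f(p).$$

For the second claim, let $\bar S_m$ be the mean calibration score. By the bootstrap central limit theorem (Bickel & Freedman, 1981, Theorem 2.1), $\widehat F(n\bar S_m+x\sqrt n)\to\Phi(x)$ for all $x$, almost surely, as $m,n\to\infty$. Hence
$$\widehat F^{-1}(B)/\sqrt n=\sqrt n\,\bar S_m+z_p+o_{\mathbb P}(1)\xrightarrow d\sqrt\kappa\,\zeta+z_p.$$
Finally, $F(x\sqrt n)\to\Phi(x)$ uniformly in $x$, and Proposition 3.1 completes the proof. □
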